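# A Short Proof of the Fréchet Second-Order Necessary Optimality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu, Lee and Yen proved that the Fréchet second-order subdifferential of a $C^1$ function is positive semi-definite at a local minimizer if the function has one real variable, or if it is defined on a Banach space and its derivative is calm at that point. We replace their two proofs by one argument of a few lines, which applies Ekeland's principle to the objective plus the square of an affine function. It works for every function on a Banach space that is Fréchet differentiable near the minimizer. Thus calmness can be dropped, which answers a question of those authors. In the two original cases, minimization on a segment can replace Ekeland's principle. The argument also extends to lower semicontinuous functions on Asplund spaces.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 49K27.

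*Key words and phrases.* Fréchet second-order subdifferential, necessary optimality condition, calmness, Ekeland's variational principle, Banach space.

## 1. Introduction

Coderivatives of subgradient mappings, proposed as generalized Hessians by Mordukhovich [6], allow second-order conditions to be stated for functions without second derivatives. A well-known instance is the description of tilt stability by Poliquin and Rockafellar [8]. For ordinary local minimizers, the basic question is whether a generalized Hessian must be positive semi-definite.

Chieu, Lee and Yen [3] showed that the answer is negative for the limiting second-order subdifferential. Their main necessary condition gives a positive answer for the Fréchet one, at a local minimizer $\bar x$ of a $C^1$ function $\varphi$ on a Banach space $X$, for directions in $X$, in each of two cases:

- **(A)** $X=\mathbb R$ [3, Theorem 3.1];
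- **(B)** $\nabla\varphi$ is *calm* at $\bar x$, that is, $\|\nabla\varphi(x)-\nabla\varphi(\bar x)\|\le \ell\|x-\bar x\|$ for some $\ell>0$ and all $x$ near $\bar x$ [3, Theorem 3.3].

Both proofs use the mean value theorem along a line. The first splits according to signs, and the second estimates a difference quotient by calmness. Whether calmness is needed was left open in [3, Remark 3.4]. An and Yen [1, Theorem 5] carried the mean value argument over to generalized polyhedral constraints, still assuming calmness. Khanh, Khoa, Mordukhovich and Phat [5, Theorem 4.3] treated prox-regular functions on $\mathbb R^n$ by applying case (B) to a Moreau envelope.

The purpose of this note is to prove (A) and (B) at once, with no case distinction and no use of calmness. Suppose that $z$ belongs to the Fréchet second-order subdifferential in a direction $u$, with $\langle u,z\rangle=-1$. We add $\frac12(t-\langle z,x-\bar x\rangle)^2$ to $\varphi$. An exact cancellation then shows that an almost critical point of the sum violates the inequality defining $z$. The only tool is Ekeland's principle [4], and for the original statements (A) and (B) the Weierstrass theorem on an interval suffices. The general proof also admits all directions $u\in X^{**}$.

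As in [3], we argue by contradiction, testing the definition of a Fréchet normal at suitable points. Obtaining test points from a quadratic perturbation is related to the proximal argument of [5]. Ekeland's principle is a standard link between growth and subgradients; see, e.g., [2]. Our contribution is the choice of the rank-one perturbation, and we know of no earlier proof without calmness in this generality. The limiting and sufficient conditions of [3] are not considered here.

Section 2 collects the definitions and Ekeland's principle. Section 3 contains the proof. Section 4, which is not needed for the theorems of [3], treats lower semicontinuous functions on Asplund spaces.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. Our terminology follows [7].

The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ of $\varphi:X\to(-\infty,\infty]$ at a point where $\varphi$ is finite consists of all $v\in X^*$ such that
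$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle+o(\|y-x\|)\quad\text{as } y\to x.$$
It is empty where $\varphi=\infty$. It contains $0$ at a local minimizer with finite value, and it equals $\{\nabla\varphi(x)\}$ at a point of Fréchet differentiability.

**Definition 2.1.** Let $0\in\widehat\partial\varphi(\bar x)$ and $u\in X^{**}$. The *Fréchet second-order subdifferential* $\widehat\partial^2\varphi(\bar x,0)(u)$ is the set of $z\in X^*$ for which $(z,-u)$ is a Fréchet normal to the graph of $\widehat\partial\varphi$ at $(\bar x,0)$. This means that
$$\langle z,x-\bar x\rangle-\langle u,v\rangle\le o\big(\|x-\bar x\|+\|v\|\big)\quad\text{as }(x,v)\to(\bar x,0),\ \ v\in\widehat\partial\varphi(x). \tag{2.1}$$
For differentiable $\varphi$ we write $\widehat\partial^2\varphi(\bar x)(u)$.

Note that (2.1) is preserved when the pair $(z,u)$ is multiplied by a positive number.

**Ekeland's principle** ([4, Theorem 1.1]). *Let $B\subset X$ be closed, let $\psi:B\to\mathbb R$ be lower semicontinuous, and let $\varepsilon,\lambda>0$. If $x_0\in B$ and $\psi(x_0)\le\inf_B\psi+\varepsilon$, then some $x\in B$ with $\|x-x_0\|\le\lambda$ minimizes $\psi+(\varepsilon/\lambda)\|\cdot-x\|$ over $B$.*

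If this point $x$ is interior to $B$ and $\psi$ is differentiable there, taking directional derivatives gives $\|\nabla\psi(x)\|\le\varepsilon/\lambda$.

## 3. Necessary Optimality Conditions

The following theorem contains Theorems 3.1 and 3.3 of [3].

**Theorem 3.1.** *Let $X$ be a Banach space, and let $\varphi:X\to\mathbb R$ be Fréchet differentiable on a neighborhood of a local minimizer $\bar x$. Then $\nabla\varphi(\bar x)=0$ and*
$$\langle u,z\rangle\ge0\qquad\text{for all } u\in X^{**},\ z\in\widehat\partial^2\varphi(\bar x)(u).$$

*Proof.* The first assertion is Fermat's rule. Assume that $\bar x=0$, and fix a closed ball $B$ centered at $0$ on which $\varphi$ is differentiable and $\varphi\ge\varphi(0)$. If the second assertion fails, then after scaling we have a pair $(z,u)$ satisfying (2.1) with $\langle u,z\rangle=-1$. For $t>0$ put
$$\psi_t(x):=\varphi(x)+\tfrac12\big(t-\langle z,x\rangle\big)^2 .$$
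On $B$ we have
$$\nabla\varphi(x)=\nabla\psi_t(x)+\big(t-\langle z,x\rangle\big)z, \tag{3.1}$$
and applying $u$ to both sides gives
$$\langle z,x\rangle-\langle u,\nabla\varphi(x)\rangle=t-\langle u,\nabla\psi_t(x)\rangle. \tag{3.2}$$

Since $\psi_t(0)\le\inf_B\psi_t+t^2/2$, Ekeland's principle with $\lambda=t\|u\|$ provides, for small $t$, a point $x_t$ with
$$\|x_t\|\le t\|u\|,\qquad \|\nabla\psi_t(x_t)\|\le\frac{t}{2\|u\|}.$$
By (3.1), $\|x_t\|+\|\nabla\varphi(x_t)\|=O(t)$ as $t\downarrow0$. So at $x=x_t$ the left side of (3.2) is at most $o(t)$, by (2.1). The right side is at least $t/2$, a contradiction. $\square$

**Remark 3.2** (The original statements without Ekeland's principle). In cases (A) and (B), where $u\in X$, the second paragraph of the proof can be replaced as follows. For small $t$, the function
$$s\mapsto\psi_t(-su)=\varphi(-su)+\tfrac12(t-s)^2$$
is larger at $s=-t$ and at $s=3t$ than at $s=0$. Hence its minimum over $[-t,3t]$ is attained at an interior point $s_t$. At $x_t:=-s_tu=O(t)$ we have $\langle u,\nabla\psi_t(x_t)\rangle=0$, so both sides of (3.2) equal $t$.

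This contradicts (2.1) as soon as $\nabla\varphi(x_t)=O(t)$. In case (B), that bound is given by calmness. In case (A), it follows from (3.1), because $\nabla\psi_t(x_t)=0$.

Without calmness, testing (2.1) only on the line $\bar x+\mathbb Ru$, as in Remark 3.2 and in [3], cannot prove Theorem 3.1. This is already so in the plane.

**Example 3.3.** The function $\varphi(x_1,x_2):=|x_2-x_1^2|^{4/3}$ is $C^1$ on $\mathbb R^2$ and has a global minimum at the origin. Let $u=(1,0)$ and $z=(-1,0)$, so that $\langle u,z\rangle=-1$. At $x=(s,0)$ we have
$$\nabla\varphi(x)=\tfrac43|s|^{2/3}(2s,-1),$$
so the gradient is not calm at the origin. Moreover,
$$\langle z,x\rangle-\langle u,\nabla\varphi(x)\rangle=O(|s|)=o\big(\|\nabla\varphi(x)\|\big).$$
Thus the inequality in (2.1) holds along $\mathbb Ru$. It fails at the points $(-t,t^2)$, $t\downarrow0$, where the gradient vanishes and the left side equals $t$. Ekeland's principle finds test points off the line automatically.

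## 4. Nonsmooth Objective Functions

The cancellation in (3.2) works equally well for subgradients. Recall that a Banach space is *Asplund* if each of its separable subspaces has a separable dual. In such spaces Ekeland's principle has the following form.

**Subdifferential variational principle** ([7, Theorem 2.28]). *Let $X$ be Asplund, let $\psi:X\to(-\infty,\infty]$ be proper, lower semicontinuous and bounded below, and let $\varepsilon,\lambda>0$. If $\psi(x_0)<\inf_X\psi+\varepsilon$, then there are $x\in X$ and $p\in\widehat\partial\psi(x)$ with $\|x-x_0\|<\lambda$ and $\|p\|<\varepsilon/\lambda$.*

**Theorem 4.1.** *Let $X$ be an Asplund space. Suppose that $\varphi:X\to(-\infty,\infty]$ is finite at a local minimizer $\bar x$ and lower semicontinuous on a neighborhood of $\bar x$. Then $0\in\widehat\partial\varphi(\bar x)$ and*
$$\langle u,z\rangle\ge0\qquad\text{for all } u\in X^{**},\ z\in\widehat\partial^2\varphi(\bar x,0)(u).$$

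*Proof.* The first assertion is immediate from the definition. Assume again that $\bar x=0$ and that (2.1) holds with $\langle u,z\rangle=-1$. Fix a closed ball $B$ centered at $0$ on which $\varphi$ is lower semicontinuous and $\varphi\ge\varphi(0)$. Define $\psi_t$ as before on $B$, and set it equal to $\infty$ elsewhere.

The principle above, with $x_0=0$, $\varepsilon=t^2$ and $\lambda=2t\|u\|$, gives $x_t$ and $p_t\in\widehat\partial\psi_t(x_t)$ with
$$\|x_t\|<2t\|u\|,\qquad\|p_t\|<\frac{t}{2\|u\|}.$$
For small $t$ the point $x_t$ is interior to $B$. Since the added square is differentiable, the definition of $\widehat\partial$ yields
$$v_t:=p_t+\big(t-\langle z,x_t\rangle\big)z\in\widehat\partial\varphi(x_t).$$
Now $\|x_t\|+\|v_t\|=O(t)$, whereas
$$\langle z,x_t\rangle-\langle u,v_t\rangle=t-\langle u,p_t\rangle\ge t/2 .$$
This contradicts (2.1). $\square$

**Remark 4.2.** The *combined* second-order subdifferential used in [5] is defined by requiring (2.1) for all limiting subgradients $v$. Every Fréchet subgradient is a limiting one, so the combined construction is contained in $\widehat\partial^2\varphi(\bar x,0)(u)$. By Theorem 4.1, the prox-regularity assumption in [5, Theorem 4.3] can therefore be replaced by lower semicontinuity near $\bar x$.

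## References

[1] D. T. V. An and N. D. Yen, *Optimality conditions based on the Fréchet second-order subdifferential*, arXiv:2007.14593.

[2] F. J. Aragón Artacho and M. H. Geoffroy, *Metric subregularity of the convex subdifferential in Banach spaces*, arXiv:1303.3654.

[3] N. H. Chieu, G. M. Lee and N. D. Yen, *Second-order subdifferentials and optimality conditions for $C^1$-smooth optimization problems*, Appl. Anal. Optim. **1** (2017), 461–476.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[5] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, *Second-order subdifferential optimality conditions in nonsmooth optimization*, arXiv:2312.16277.

[6] B. S. Mordukhovich, *Sensitivity analysis in nonsmooth optimization*, in: Theoretical Aspects of Industrial Design, D. A. Field and V. Komkov, eds., SIAM, Philadelphia, 1992, 32–46.

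[7] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, Vol. I: Basic Theory*, Springer, Berlin, 2006.

[8] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim. **8** (1998), 287–299.
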